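\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title{Recognizing and Constructing Facets for a Class of\\ Robust Submodular Maximization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex hull of the hypograph of the minimum of $m$ monotone submodular functions on $n$ elements. Huang, Wu and K\"u\c{c}\"ukyavuz gave sufficient conditions for a submodular inequality to define a facet of this polyhedron. We give necessary and sufficient conditions, which apply to every valid inequality that bounds the objective. For integer-valued functions with marginal contributions at most $\Delta$, we prove that these conditions can be decided in a neighborhood of a single set. Its radius depends only on $m$, $\Delta$, and the slack $\delta$ of the inequality at that set. The earlier conditions force $\delta=0$. The resulting test has an exponent of optimal order: for each fixed $m\ge2$ and all $\Delta\ge2$, the query complexity of facet recognition is $n^{\Theta(\Delta^{m-1}(\Delta+\delta))}$. Recognition becomes NP-complete when any one of the three parameters is unbounded. We also show how to compute a facet through a given solution, even if no submodular inequality provides one. For sensor placement, we obtain an exact test for real data and a fixed-parameter algorithm for integer data.

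\medskip\noindent\textit{Keywords:} robust optimization; submodularity; facet; lifting; Steinitz lemma
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the robust submodular maximization problem (RSM) in the form studied by \citet{HWK}. Let $V=\{1,\dots,n\}$ and $[m]=\{1,\dots,m\}$. We are given nondecreasing submodular functions $f_i:2^V\to\R$ with $f_i(\emptyset)=0$ and scalars $\alpha_i>0$, for $i\in[m]$. Put
\[
h_i=f_i/\alpha_i,\qquad g=\min_{i\in[m]}h_i .
\]
We identify a set $T\subseteq V$ with its incidence vector $\one_T$, and write $T+j$ and $T-j$ for $T\cup\{j\}$ and $T\setminus\{j\}$. For a feasible region $\mathcal X$, the RSM is
\begin{equation}\label{eq:rsm}
\max\{g(\x):\x\in\mathcal X\cap\{0,1\}^n\}.
\end{equation}
Unit scaling gives the model of \citet{Krause}, and scaling each scenario by its own optimal value gives that of \citet{HeKempe}. A standard application is the placement of sensors that detect contamination in a water network \citep{Leskovec}.

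Exact methods for Problem \eqref{eq:rsm} generate valid inequalities for the set
\[
\F=\{(\eta,\x)\in\R\times\{0,1\}^n:\eta\le g(\x)\}.
\]
Let $\rho^i_j(T)=h_i(T+j)-h_i(T)$. By \citet{NW}, for all $i\in[m]$ and $S\subseteq V$, the right-hand side of the \emph{submodular inequality}
\begin{equation}\label{eq:sub}
\eta\le L_{i,S}(\x):=h_i(S)-\sum_{j\in S}\rho^i_j(V-j)(1-x_j)+\sum_{k\in V\setminus S}\rho^i_k(S)\,x_k
\end{equation}
is at least $h_i(\x)$ on $\{0,1\}^n$. Hence \eqref{eq:sub} is valid for $\F$. The main polyhedral result of \citet[Section 2.2]{HWK} is that \eqref{eq:sub} defines a facet of $\conv(\F)$ under the following two conditions.
\begin{itemize}
\item[(A)] For every $j\in S$ there is $k_j\in V\setminus S$ such that $\rho^i_j(\{k_j\})=0$ and $h_i(S)=g(S)=g(S-j+k_j)=g(S+k_j)$.
\item[(B)] We have $h_i(S)=g(S)$, and $h_i(S+k)=g(S+k)$ for every $k\in V\setminus S$.
\end{itemize}
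These conditions are not necessary. In Example \ref{ex:graph} below, they certify one out of exponentially many facet-defining submodular inequalities.

The other facet results for submodular hypographs that we know of concern a single function of a special form. \citet{LNW} treat quadratic functions. \citet{AA} and \citet{SPZ} lift submodular inequalities for a concave function of an affine function. For influence functions under a cardinality constraint, \citet{WK} give necessary conditions that are also sufficient when $|S|\le1$. For a general submodular function, \citet{IB} show that testing membership in a superdifferential is NP-hard. Recently, \citet{WHT} studied convex envelopes of minima of submodular functions, which correspond to the epigraph of $g$. The tutorial of \citet{KY} surveys the area.

Two difficulties stand in the way of an exact and usable facet test. First, a facet may be spanned by points far from $S$, so a test could need exponentially many function values. Second, the scenarios interact. An element may cause a shortfall in one scenario that is repaired by other elements, which in turn cause a shortfall in another scenario. We determine how long such a repair can be. To do so, we replace the submodular functions by the greedy vectors of \citet{Edmonds} and apply the Steinitz lemma, following its use for linear integer programs by \citet{EW} and \citet{EHK}.

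Our results are organized as follows. In Section \ref{sec:exact}, we give necessary and sufficient facet conditions for arbitrary real data (Theorem \ref{thm:exact}), and we recover (A) and (B) as a special case. Section \ref{sec:local} contains the main result (Theorem \ref{thm:local}). For integer data with marginal contributions at most $\Delta$, the conditions need only be checked on sets obtained from one \emph{anchor} set by deleting at most one element and adding at most
\begin{equation}\label{eq:K}
K=\bigl(1+\lceil\delta/\Delta\rceil\bigr)\,G,\qquad\text{where } G=(2m\Delta+1)^m .
\end{equation}
Here $\delta$ is the slack of the inequality at the anchor. The bound does not depend on $n$. In Section \ref{sec:lower}, we show that for fixed $m\ge2$ neither this radius nor the exponent of the resulting algorithm can be improved by more than a constant factor (Theorem \ref{thm:lower}). In Section \ref{sec:alg}, we construct facets without assuming (A) or (B) (Theorem \ref{thm:lift}). Section \ref{sec:app} treats sensor placement, and Section \ref{sec:conc} concludes.

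\section{Models and Methods}\label{sec:methods}

We consider inequalities
\begin{equation}\label{eq:L}
\eta\le L(\x)=c_0+\sum_{j\in V}c_jx_j ,
\end{equation}
of which \eqref{eq:sub} is a special case. Inequality \eqref{eq:L} is valid for $\F$ if and only if $g\le L$ on $2^V$. In that case, we call $T$ \emph{tight} if $g(T)=L(T)$. Equivalently, $h_l(T)\ge L(T)$ for all $l\in[m]$. The polyhedron $\conv(\F)$ has dimension $n+1$, and the face defined by \eqref{eq:L} is the convex hull of the points $(L(T),\one_T)$ with $T$ tight. This face is therefore a facet if and only if the tight sets affinely span $\R^V$. Unless stated otherwise, the functions $h_l$ are given by value oracles.

\subsection{Necessary and Sufficient Facet Conditions}\label{sec:exact}

We first single out elements whose addition never destroys tightness.

\begin{definition}
A set $Z\subseteq V$ is an \emph{anchor} of \eqref{eq:L} if $c_j\le\rho^l_j(V-j)$ for all $j\in Z$ and $l\in[m]$. Its \emph{slack} is $\delta=\max\{0,L(Z)-g(Z)\}$.
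\end{definition}

Every inequality has an anchor, since the empty set is one. So is any set of elements with zero coefficients. For inequality \eqref{eq:sub}, the set $S$ is an anchor with zero slack whenever $m=1$. The same is true whenever $h_i(S)=g(S)$ and $\rho^i_j(V-j)=0$ for all $j\in S$, and in particular under (A). By submodularity, every anchor $Z$ satisfies
\begin{equation}\label{eq:up}
(g-L)(T+j)\ge(g-L)(T)\qquad\text{for all }T\subseteq V,\ j\in Z .
\end{equation}

\begin{theorem}\label{thm:exact}
Let \eqref{eq:L} be valid for $\F$, and let $Z$ be an anchor. Let $\mathcal B$ be the family of sets $B\subseteq V\setminus Z$ such that $Z\cup B$ is tight. Let $Z^*$ be the set of $j\in Z$ such that $(Z-j)\cup B_j$ is tight for some $B_j\subseteq V\setminus Z$. For any choice of these sets $B_j$, the sets
\begin{equation}\label{eq:gen}
Z\cup B\quad(B\in\mathcal B),\qquad (Z-j)\cup B_j\quad(j\in Z^*)
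\end{equation}
have the same affine hull as all the tight sets, and the face defined by \eqref{eq:L} has dimension $|Z^*|+\dim\aff\mathcal B$. In particular, \eqref{eq:L} defines a facet of $\conv(\F)$ if and only if
\begin{itemize}
\item[(i)] $Z^*=Z$, and
\item[(ii)] $\mathcal B$ affinely spans $\R^{V\setminus Z}$.
\end{itemize}
\end{theorem}

\begin{proof}
If no set is tight, then $\mathcal B$ and $Z^*$ are empty, and the claims hold with $\dim\emptyset=-1$. Otherwise, consider the affine space
\[
\mathcal A=\{\x\in\R^V:\ x_j=1\text{ for }j\in Z\setminus Z^*,\ \ \x_{V\setminus Z}\in\aff\mathcal B\}.
\]
By \eqref{eq:up} and validity, a tight set stays tight when elements of $Z$ are added. Thus every tight $T$ satisfies $T\setminus Z\in\mathcal B$ and $Z\setminus T\subseteq Z^*$, so $\one_T\in\mathcal A$. For the same reason, $B_j\in\mathcal B$ for each $j\in Z^*$. The sets $Z\cup B_j$ and $(Z-j)\cup B_j$ therefore both occur in \eqref{eq:gen}, and they differ by the $j$th unit vector. Hence the sets \eqref{eq:gen} span $\mathcal A$, whose dimension is $|Z^*|+\dim\aff\mathcal B$.
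\end{proof}

For submodular inequalities, this identifies the exact replacement for (A).

\begin{corollary}\label{cor:sub}
Suppose that $S$ is an anchor of \eqref{eq:sub} and that (B) holds. Both assumptions are automatic when $m=1$. Then \eqref{eq:sub} defines a facet if and only if, for every $j\in S$, some $B_j\subseteq V\setminus S$ satisfies
\begin{equation}\label{eq:wit}
g\bigl((S-j)\cup B_j\bigr)=h_i(S)-\rho^i_j(V-j)+\sum_{k\in B_j}\rho^i_k(S).
\end{equation}
Conditions (A) and (B) imply these assumptions, and they imply \eqref{eq:wit} with $B_j=\{k_j\}$.
\end{corollary}

\begin{proof}
Take $Z=S$. By (B), the family $\mathcal B$ contains the empty set and all singletons of $V\setminus S$, so (ii) holds. Equation \eqref{eq:wit} restates (i). Under (A) and (B), we have $0\le\rho^i_j(V-j)\le\rho^i_j(\{k_j\})=0$ and $\rho^i_{k_j}(S)=g(S+k_j)-g(S)=0$. So $S$ is an anchor, and both sides of \eqref{eq:wit} equal $h_i(S)$ when $B_j=\{k_j\}$.
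\end{proof}

The next two examples show that neither (A) nor (B) is necessary.

\begin{example}\label{ex:graph}
Let $m=1$, and let $h_1(T)$ count the edges that meet $T$ in a simple graph on $V$ of minimum degree at least two. This is a quadratic function, as in \citet{LNW}. Since $\rho^1_j(\{k\})\ge1$ for $j\ne k$, condition (A) holds only for $S=\emptyset$. The difference $L_{1,S}(T)-h_1(T)$ counts the edges that meet $S$ but not $T$, together with the edges inside $T\setminus S$. By Corollary \ref{cor:sub}, inequality \eqref{eq:sub} defines a facet exactly when, for every $j\in S$, the neighbors of $j$ outside $S$ form a stable set. In a triangle-free graph, every $S$ qualifies. For a disjoint union of $4$-cycles, the unions of components alone give $2^{n/4}$ distinct facets.
\end{example}

\begin{example}\label{ex:two}
Let $h_1=3x_1+x_2$, $h_2=x_1+2x_2$, and $S=\emptyset$. The inequality $\eta\le x_1+2x_2$ violates (B) at $k=2$. It still defines a facet, because $\emptyset$, $\{1\}$ and $\{1,2\}$ are tight. In contrast, $\eta\le3x_1+x_2$ is tight only at $\emptyset$ and $\{2\}$. Thus the statement in the preprint of \citet{HWK} that $S=\emptyset$ always gives facets needs an additional hypothesis.
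\end{example}

\subsection{An Analysis of the Locality of the Facet Conditions}\label{sec:local}

Theorem \ref{thm:exact} still ranges over exponentially many sets $B$. We now show that small sets suffice.

\begin{definition}
Let $\Delta$ be a positive integer. An instance is \emph{$\Delta$-bounded} if every $h_l$ is integer-valued and $h_l(\{j\})\le\Delta$ for all $j\in V$. Inequality \eqref{eq:L} is \emph{$\Delta$-bounded} if $c_0\in\mathbb Z$ and $c_j\in\{0,\dots,\Delta\}$ for all $j\in V$. For $Z\subseteq V$ and an integer $t\ge0$, let
\[
\mathcal N_t(Z)=\{T\subseteq V:\ |Z\setminus T|\le1,\ |T\setminus Z|\le t\}.
\]
\end{definition}

Every submodular inequality of a $\Delta$-bounded instance is $\Delta$-bounded. Every rational instance becomes $\Delta$-bounded for some $\Delta$ after a rescaling of $\eta$. Note also that $|\mathcal N_t(Z)|\le(n+1)^{t+1}$.

We use the Steinitz lemma in the following form.

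\begin{lemma}[\citealp{GS}]\label{lem:steinitz}
A finite family of vectors in $[-\Delta,\Delta]^m$ with sum zero can be ordered so that all partial sums lie in $[-m\Delta,m\Delta]^m$.
\end{lemma}

The next lemma splits a solution of $m$ submodular constraints into small parts, all but one of which can be kept or discarded independently. Recall $G$ from \eqref{eq:K}.

\begin{lemma}\label{lem:split}
Let $B$ be a finite set and $\sigma\ge0$ an integer. Let $d_1,\dots,d_m:2^B\to\mathbb Z$ be submodular, with all marginal contributions in $[-\Delta,\Delta]$. Suppose that $d_l(\emptyset)\ge-\sigma\Delta$ and $d_l(B)\ge0$ for all $l$. Then $B$ has a partition into possibly empty parts $P_0,P_1,\dots,P_p$, with $|P_0|\le\sigma G$ and $|P_t|\le G$ for $t\ge1$, such that
\[
d_l\Bigl(P_0\cup\bigcup_{t\in I}P_t\Bigr)\ge0\qquad\text{for all }I\subseteq[p],\ l\in[m].
\]
\end{lemma}

\begin{proof}
Write $d=(d_1,\dots,d_m)$. Order $B$, let $B_{<k}$ be the set of predecessors of $k$, and put $b_k=d(B_{<k}+k)-d(B_{<k})$. For $B'\subseteq B$, add the elements of $B'$ in this order. Submodularity gives, componentwise,
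\begin{equation}\label{eq:greedy}
d(B')\ge d(\emptyset)+\sum_{k\in B'}b_k ,
\end{equation}
with equality when $B'=B$.

Write $d(\emptyset)=a^+-a^-$, where $a^+$ and $a^-$ are its positive and negative parts. Since $0\le a^-_l\le\sigma\Delta$, we can write $-a^-=u_1+\dots+u_\sigma$ with integer vectors $u_t\in[-\Delta,0]^m$. Put
\[
w=\sum_{k\in B}b_k-a^-=d(B)-a^+ .
\]
Form an indexed family consisting of the vectors $b_k$, the vectors $u_t$, and $|w_l|$ copies of $-\operatorname{sign}(w_l)\mathbf e_l$ for each $l$, where $\mathbf e_l$ is the $l$th unit vector. These are integer vectors in $[-\Delta,\Delta]^m$ with sum zero. Partition the family into minimal nonempty subfamilies with sum zero, which we call blocks.

Order a block as in Lemma \ref{lem:steinitz}. Its nonempty partial sums are distinct, since a repetition would give a smaller nonempty subfamily with sum zero. They are integer points of $[-m\Delta,m\Delta]^m$, so the block has at most $G$ members.

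At most $\sigma$ blocks contain one of the vectors $u_t$. Let $P_0$ be the set of $k$ such that $b_k$ lies in one of these blocks. Each remaining block defines one further part in the same way. The size bounds follow.

Now let $B'=P_0\cup\bigcup_{t\in I}P_t$. The corresponding blocks sum to zero. They consist of the vectors $b_k$ with $k\in B'$, all of $u_1,\dots,u_\sigma$, and some of the appended unit vectors. Hence the $l$th coordinate of $\sum_{k\in B'}b_k-a^-$ lies between $0$ and $w_l$. By \eqref{eq:greedy},
\[
d_l(B')\ge a^+_l+\min\{0,w_l\}=\min\{a^+_l,\,d_l(B)\}\ge0 .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:local}
Let the instance and inequality \eqref{eq:L} be $\Delta$-bounded. Let $Z$ be an anchor with slack $\delta$, and let $K$ be given by \eqref{eq:K}.
\begin{itemize}
\item[(a)] Inequality \eqref{eq:L} is valid for $\F$ if and only if $g\le L$ on $\mathcal N_K(Z)$.
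\item[(b)] If it is valid, then the tight sets in $\mathcal N_K(Z)$ have the same affine hull as all the tight sets. In particular, it defines a facet if and only if conditions (i) and (ii) of Theorem \ref{thm:exact} hold using only sets $B_j$ and $B$ of size at most $K$.
\end{itemize}
Consequently, validity and the dimension of the face can be determined with at most $m(n+1)^{K+1}$ oracle calls, and in polynomial time when $m$, $\Delta$ and $\delta$ are fixed.
\end{theorem}

\begin{proof}
Let $\sigma=\lceil\delta/\Delta\rceil$, so that $K=(\sigma+1)G$. Each function $h_l-L$ is integer-valued and submodular, its marginal contributions lie in $[-\Delta,\Delta]$, and $(h_l-L)(Z)\ge-\sigma\Delta$.

(a) Suppose that $g(T)>L(T)$ for some $T$. By \eqref{eq:up}, we may assume that $T=Z\cup B$ with $B\subseteq V\setminus Z$. For $B'\subseteq B$, put $d_l(B')=(h_l-L)(Z\cup B')-1$. Then $d_l(B)\ge0$ and $d_l(\emptyset)\ge-(\sigma+1)\Delta$. Lemma \ref{lem:split}, with $\sigma+1$ in place of $\sigma$, gives a set $P_0$ with $|P_0|\le K$ and $g(Z\cup P_0)>L(Z\cup P_0)$.

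(b) Let $j\in Z^*$, and let $(Z-j)\cup B_j$ be tight. For $B'\subseteq B_j$, put $d_l(B')=(h_l-L)((Z-j)\cup B')$. Again $d_l(B_j)\ge0$ and $d_l(\emptyset)\ge-(\sigma+1)\Delta$. Lemma \ref{lem:split} gives $P_0\subseteq B_j$ such that $|P_0|\le K$ and $(Z-j)\cup P_0$ is tight. So we may choose $|B_j|\le K$ in \eqref{eq:gen}.

Next, let $B\in\mathcal B$, and apply Lemma \ref{lem:split} with parameter $\sigma$ to $d_l(B')=(h_l-L)(Z\cup B')$. The sets $P_0$ and $P_0\cup P_t$ belong to $\mathcal B$ and have at most $K$ elements. Moreover,
\[
\one_B=\one_{P_0}+\sum_{t=1}^p\bigl(\one_{P_0\cup P_t}-\one_{P_0}\bigr).
\]
Hence every set in \eqref{eq:gen} is an affine combination of tight sets in $\mathcal N_K(Z)$, and Theorem \ref{thm:exact} gives (b).

For the last claim, evaluate $g$ on $\mathcal N_K(Z)$ and compute the affine rank of the tight sets found.
\end{proof}

When $\Delta=1$, that is, for matroid rank functions, radius one suffices in part (b) for every $m$. To see this, take $Z=\{j:c_j=0\}$. Deleting an element outside $Z$ lowers $L$ by one and $g$ by at most one, so it preserves tightness. Thus we may take $B_j=\emptyset$, and $\mathcal B$ is closed under taking subsets.

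\subsection{Lower Bounds for Facet Recognition}\label{sec:lower}

For $\Delta\ge2$, a large radius is unavoidable, even for submodular inequalities that satisfy (B). No other choice of queries avoids the corresponding cost.

\begin{theorem}\label{thm:lower}
Fix integers $m\ge1$, $\Delta\ge2$ and $\delta\ge0$, with $\delta=0$ if $m=1$. Let $q=\lfloor\Delta/2\rfloor$ and
\[
\kappa=\begin{cases}\Delta,&m=1,\\ (q+\delta)(1+q+\dots+q^{m-1}),&m\ge2.\end{cases}
\]
Consider $\Delta$-bounded instances with $m$ scenarios, together with a submodular inequality that satisfies (B) and has an anchor $Z$ with slack $\delta$.
\begin{itemize}
\item[(a)] Some such inequality defines a facet although the tight sets in $\mathcal N_{\kappa-1}(Z)$ do not affinely span $\R^V$.
\item[(b)] Any algorithm that decides whether such an inequality defines a facet, with error probability at most $1/3$, makes $\Omega(n^\kappa)$ oracle calls in the worst case.
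\end{itemize}
\end{theorem}

\begin{proof}
We hide a set by the device used for matroid matching by \citet{Lovasz} and \citet{JK}. Note that $\kappa\ge2$. Let $U$ be a set with $|U|\ge\kappa+2$, and let $\mathcal H$ be a family of $\kappa$-element subsets of $U$. With $[\,\cdot\,]$ denoting the indicator of a statement, define
\[
\psi(X)=\min\{|X|,\ \kappa-1,\ 2\kappa-|X|\}+[X\in\mathcal H],\qquad X\subseteq U .
\]
The first term is a concave function of $|X|$ whose slope drops by one at $\kappa-1$ and at $\kappa+1$. In $\psi(X+a)+\psi(X+b)-\psi(X)-\psi(X+a+b)$, for distinct $a,b\notin X$, the indicator contributes negatively only if $|X|\in\{\kappa-2,\kappa\}$. It then contributes $-1$, while the first term contributes $1$. Hence $\psi$ is submodular. Its marginal contributions lie in $[-1,1]$, we have $\psi(\emptyset)=0$, and
\begin{equation}\label{eq:psi}
\psi(X)\ge\kappa\quad\Longleftrightarrow\quad X\in\mathcal H .
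\end{equation}

\emph{The case $m=1$.} Let $V=U+s$ for a new element $s$. For $X\subseteq U$, put
\[
h_1(X)=|X|+\psi(X),\qquad h_1(X+s)=\kappa+\min\{|X|,\kappa\}.
\]
Both expressions are nondecreasing and submodular in $X$. The marginal contribution of $s$ to $X$ is $\kappa-|X|$ if $|X|<\kappa$, it is $1-[X\in\mathcal H]$ if $|X|=\kappa$, and it is $0$ otherwise. This is nonnegative and nonincreasing in $X$. So $h_1$ is nondecreasing, submodular and $\Delta$-bounded. For $S=Z=\{s\}$, we have $L_{1,S}(T)=\kappa+|T-s|$, and $Z$ is an anchor with zero slack. By \eqref{eq:psi}, a set avoiding $s$ is tight exactly when it belongs to $\mathcal H$. By Corollary \ref{cor:sub}, the inequality defines a facet if and only if $\mathcal H\ne\emptyset$.

\emph{The case $m\ge2$.} Put $\kappa_1=q+\delta$ and $\kappa_l=\kappa_1+q\kappa_{l-1}$ for $l\ge2$, so that $\kappa_m=\kappa$. Let $V$ be the disjoint union of $\{s\},V_1,\dots,V_{m-1}$ and $U$, where $|V_l|=\kappa_l$. For $T\subseteq V$, write $t_l=|T\cap V_l|$ and $x_s=[s\in T]$. Let $L(T)=\kappa_1+q|T-s|$ and $h_l=L+d_l$, where
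\begin{align*}
d_1(T)&=\min\{0,\ t_1+qx_s-\kappa_1\},\\
d_l(T)&=t_l-\kappa_1-qt_{l-1}+2qx_s\qquad(1<l<m),\\
d_m(T)&=\psi(T\cap U)-\kappa_1-qt_{m-1}+2qx_s .
\end{align*}
Each $h_l$ is submodular, vanishes at $\emptyset$, and has marginal contributions in $\{0,\dots,2q\}$. So the instance is $\Delta$-bounded.

Let $S$ consist of $s$, the sets $V_1,\dots,V_{m-1}$, and $\kappa$ fixed elements of $U$. The function $d_1$ vanishes at $S$, at $V$, and at every set that differs from one of them in a single element. Hence $L_{1,S}=L$. The set $Z=\{s\}$ is an anchor, and its slack is $\kappa_1-q=\delta$.

For $l\ge2$, we have $d_l(S)\ge2q-1$. Adding or deleting one element other than $s$ changes $d_l$ by at most $q$. Therefore $S$ and all the sets $S\triangle\{j\}$ with $j\ne s$ are tight. This proves (B), and it shows that the tight sets containing $s$ span the hyperplane $x_s=1$. So the inequality defines a facet exactly when some tight set $T$ avoids $s$.

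For such a set, the inequalities $d_l(T)\ge0$ give successively $t_1\ge\kappa_1,\dots,t_{m-1}\ge\kappa_{m-1}$ and $\psi(T\cap U)\ge\kappa$. Thus $T\cap U\in\mathcal H$. Conversely, $V_1\cup\dots\cup V_{m-1}\cup H$ is tight for every $H\in\mathcal H$. Again the inequality defines a facet if and only if $\mathcal H\ne\emptyset$.

\emph{Conclusion.} In both cases, every tight set that avoids $s$ has at least $\kappa$ elements outside $Z$. Taking $\mathcal H\ne\emptyset$ proves (a).

For (b), the instances with $\mathcal H=\emptyset$ and $\mathcal H=\{H\}$ have different answers, and their functions differ only on sets $T$ with $T\cap U=H$. When run with $\mathcal H=\emptyset$, the algorithm must therefore query such a set with probability at least $1/3$, for every $\kappa$-element set $H\subseteq U$. Each query serves at most one $H$. The expected number of queries is thus at least $\frac13\binom{|U|}{\kappa}$. Since $n-|U|$ is a constant, this is $\Omega(n^\kappa)$.
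\end{proof}

For $m\ge2$ and $\Delta\ge2$, we have $q\ge\Delta/3$, and so
\[
\kappa\ge3^{-m}\Delta^{m-1}(\Delta+\delta),\qquad K\le2(2m+1)^m\Delta^{m-1}(\Delta+\delta).
\]
The best radius and the best query exponent are therefore both $\Theta(\Delta^{m-1}(\Delta+\delta))$, with constants that depend only on $m$. For submodular inequalities with $m=1$, both are $\Theta(\Delta)$.

The same construction shows that all three parameters matter for explicitly given functions.

\begin{corollary}\label{cor:np}
In each of the following cases, there is a class of polynomial-time computable instances for which deciding whether \eqref{eq:sub} defines a facet is NP-complete:
\[
m=1,\ \delta=0;\qquad\quad \Delta=2,\ \delta=0;\qquad\quad m=2,\ \Delta=2 .
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:sub} is always valid, so $n+1$ affinely independent tight sets form a certificate. For hardness, let $\mathcal H$ be the family of $\kappa$-cliques of a graph on $U$. The three cases give $\kappa=\Delta$, $\kappa=m$ and $\kappa=2(1+\delta)$, respectively, and the instances have polynomial size. The clique problem is NP-complete \citep{GJ}. It remains so for even $\kappa$, since we can add a vertex adjacent to all others.
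\end{proof}

\subsection{An Algorithm for Constructing Facets}\label{sec:alg}

A delayed constraint generation method must cut off an incumbent $(\bar\eta,\one_S)$ with $\bar\eta>g(S)$. Any facet-defining inequality that is tight at $S$ does so. Sequential lifting \citep{Padberg} produces such an inequality, but each lifting step maximizes a minimum of $m$ submodular functions. Lemma \ref{lem:split} lets us solve these steps exactly.

\begin{theorem}\label{thm:lift}
Let the instance be $\Delta$-bounded, and let $S\subseteq Y\subseteq V$ satisfy $g(Y)=g(S)$; the choice $Y=S$ is allowed. Let $R=\{j\in Y:g(Y-j)<g(Y)\}$ and $r=|R|$. A $\Delta$-bounded facet-defining inequality for $\conv(\F)$ that is tight at $S$ can be computed with $O\bigl(m2^r(n+1)^{(r+1)G+1}\bigr)$ oracle calls. The running time is polynomial when $m$, $\Delta$ and $r$ are fixed.
\end{theorem}

\begin{proof}
Put $Z=Y\setminus R$. By monotonicity, $Y\setminus S\subseteq Z$. List $V\setminus Z$ as $v_1,\dots,v_p$, with the elements of $R$ first. Let $\mathcal C_t=\{T:T\triangle Y\subseteq\{v_1,\dots,v_t\}\}$. Starting from the constant function $L_0=g(Y)$, define
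\[
M_t=\max\{g(T)-L_{t-1}(T):T\in\mathcal C_t\setminus\mathcal C_{t-1}\},\qquad
L_t(T)=L_{t-1}(T)+M_t\,[v_t\in T\triangle Y].
\]
Let $T_t$ attain the maximum. The output is the inequality $\eta\le L_p(\x)$.

By induction, $g\le L_t$ on $\mathcal C_t$. The family $\mathcal C_p$ consists of all supersets of $Z$, and $L_p$ has zero coefficients on $Z$. Hence $g(T)\le g(T\cup Z)\le L_p(T)$ for every $T$, and the inequality is valid. The sets $Y$, $T_1,\dots,T_p$, and $Y-j$ for $j\in Z$ are tight. These $n+1$ sets are affinely independent, because the differences from $\one_Y$ form a triangular matrix with nonzero diagonal. So the inequality defines a facet. It is tight at $S$ because $L_p(S)=L_p(Y)=g(S)$.

We next bound the coefficients. For $T\in\mathcal C_t\setminus\mathcal C_{t-1}$, put $T'=T\triangle\{v_t\}$. Then $L_{t-1}(T)=L_{t-1}(T')\ge g(T')$, with equality when $T'=Y$. Thus
\[
g(Y\triangle\{v_t\})-g(Y)\le M_t\le\max_{T\in\mathcal C_t\setminus\mathcal C_{t-1}}\bigl(g(T)-g(T')\bigr).
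\]
The marginal contributions of $g$ lie in $\{0,\dots,\Delta\}$. Hence $-\Delta\le M_t\le0$ for $t\le r$, and $0\le M_t\le\Delta$ for $t>r$. It follows that each inequality $\eta\le L_t(\x)$ is $\Delta$-bounded.

It remains to compute $M_t$. For $t\le r$, there are at most $2^r$ sets to inspect. For $t>r$, write $T_t=(Y\setminus A)\cup\{v_t\}\cup B$, where $A\subseteq R$ and $B\subseteq\{v_{r+1},\dots,v_{t-1}\}$. For $B'\subseteq B$, put
\[
d_l(B')=(h_l-L_t)\bigl((Y\setminus A)\cup\{v_t\}\cup B'\bigr).
\]
Then $d_l(B)\ge0$ and $d_l(\emptyset)\ge(g(Y)-r\Delta)-(g(Y)+\Delta)=-(r+1)\Delta$. By Lemma \ref{lem:split}, the maximum is also attained when $B$ is replaced by a subset of size at most $(r+1)G$. So it suffices to inspect $2^r(n+1)^{(r+1)G}$ sets at each of the at most $n$ steps.
\end{proof}

Under (A) and (B), the set $Y=S\cup\{k_j:j\in S\}$ has $r=0$. Indeed, $\rho^i_{k_j}(S)=0$ for all $j\in S$, so $g(Y)\le h_i(Y)=g(S)$, and $g(Y-j)\ge g(S-j+k_j)=g(S)$ for $j\in S$. If $i$ is the only scenario that attains $g(S)$, then (A) alone gives $\rho^i_{k_j}(S)=0$, so $r=0$ without (B).

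The output need not be a submodular inequality. In Example \ref{ex:two}, with $Y=\emptyset$ and the order $(2,1)$, it is $\eta\le2x_1+x_2$.

Some dependence on $r$ is necessary, even for a single scenario.

\begin{proposition}\label{prop:find}
Let $m=1$, $\Delta=10$ and $n=2\kappa\ge6$. A deterministic algorithm that, given $S$, returns a facet-defining inequality \eqref{eq:L} tight at $S$ needs at least $\binom n\kappa-1$ oracle calls in the worst case.
\end{proposition}

\begin{proof}
Fix $S$ with $|S|=\kappa$. For integers $z$, let $\theta(z)=z^2$ if $|z|\le3$, and $\theta(z)=5|z|-6$ otherwise. Let $\mathcal H$ be a family of $\kappa$-element sets other than $S$. Put $\beta(T)=1$ if $|T\triangle S|=1$ or $T\in\mathcal H$, and $\beta(T)=0$ otherwise. Define
\[
L(T)=5|T|+\theta(\kappa),\qquad h_1(T)=L(T)-\theta(|T|-\kappa)+\beta(T).
\]
The function $\theta$ is convex, and its second difference is $2$ at every $z$ with $|z|\le2$. The function $\beta$ is supported on sets of size $\kappa-1$, $\kappa$ or $\kappa+1$, and it contributes at least $-2$ to $h_1(T+a)+h_1(T+b)-h_1(T)-h_1(T+a+b)$. Hence $h_1$ is submodular. The slopes of $\theta$ lie in $[-5,5]$, and they lie in $[-3,3]$ on steps where $\beta$ can change. So all marginal contributions lie in $[0,10]$. Also $h_1(\emptyset)=0$.

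Let $\mathcal H=\emptyset$. Then $\eta\le L(\x)$ is valid, and it is tight at $S$ and at its $n$ neighbors. Suppose that $\eta\le L'(\x)$ defines a facet and is tight at $S$. The affine function $L'-L$ vanishes at $S$ and is nonnegative at its neighbors, so it is nonnegative on $2^V$. It then vanishes on every set that is tight for $L'$, which forces $L'=L$. The algorithm must therefore return $L$. This inequality is invalid when $\mathcal H=\{H\}$, and that instance differs only at $H$. Hence every $\kappa$-element set $H\ne S$ must be queried.
\end{proof}

\section{An Application to Sensor Placement Problems}\label{sec:app}

We now specialize to the outbreak detection model of \citet{Leskovec}, whose robust version is the application in \citet{HWK}.

\subsection{A Model for Robust Sensor Placement}

Let $V$ be the set of candidate locations and $J$ the set of contamination sources. Let $w^l_{uj}\ge0$ be the damage from source $u$ that a sensor at $j$ prevents in scenario $l$, multiplied by the probability of $u$ and divided by $\alpha_l$. Only the earliest detection matters, so
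\begin{equation}\label{eq:sensor}
h_l(T)=\sum_{u\in J}\max_{j\in T}w^l_{uj},
\end{equation}
where an empty maximum is zero. The input is an arbitrary nonnegative array $w$.

\subsection{Facet Recognition Results}

The first result requires no integrality and no bound on $m$ or $\delta$.

\begin{proposition}\label{prop:sources}
For the functions \eqref{eq:sensor}, consider any submodular inequality, and let $Z$ be the set of elements with zero coefficient. The inequality defines a facet if and only if the tight sets in $\mathcal N_{|J|}(Z)$ affinely span $\R^V$.
\end{proposition}

\begin{proof}
Let $h^u(T)=\max_{j\in T}w^i_{uj}$, and let $L^u$ be the right-hand side of \eqref{eq:sub} for $h^u$ and $S$. Then $L_{i,S}=\sum_uL^u$ and $L^u\ge h^u$. So a tight set $T$ satisfies $L^u(T)=h^u(T)$ for every $u$.

Suppose that two elements of $T$ have positive coefficients in $L^u$. Delete one of them whose weight is no larger than that of the other. This lowers $L^u$ and leaves $h^u$ unchanged, contradicting $L^u\ge h^u$. Hence each source accounts for at most one element of $T\setminus Z$, and $|T\setminus Z|\le|J|$. All the sets in \eqref{eq:gen} therefore lie in $\mathcal N_{|J|}(Z)$, and Theorem \ref{thm:exact} applies.
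\end{proof}

For integer weights, the parameters of Theorem \ref{thm:local} can be moved out of the exponent. Theorem \ref{thm:lower} shows that this is impossible for functions given by oracles.

\begin{proposition}\label{prop:fpt}
Suppose that the weights are integers and $\sum_uw^l_{uj}\le\Delta$ for all $l$ and $j$. Given a valid $\Delta$-bounded inequality and an anchor $Z$ with slack $\delta$, the dimension of its face can be computed in time $\varphi(m,\Delta,\delta)\,N^{O(1)}$, where $N$ is the input size and $\varphi$ is a computable function.
\end{proposition}

\begin{proof}
We use color-coding \citep{AYZ}. For a set of size $M$ and an integer $\nu$, one can construct in time $2^{O(\nu)}M^{O(1)}$ a family of colorings with $\nu$ colors such that every subset of size at most $\nu$ is colored injectively by some member of the family.

Say that sensor $j$ covers the items $(l,u,t)$ with $t\in\{1,\dots,w^l_{uj}\}$. Then $h_l(T)$ is the number of items of scenario $l$ covered by $T$. Fix a set $Y$ equal to $Z$ or to some $Z-j$. For $k\notin Z$, let $D_k$ consist of $k$ itself and the items covered by $k$ but not by $Y$. Then $|D_k|\le m\Delta+1$. Construct the colorings of the sensors and items with $\nu=K(m\Delta+1)$.

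For a given coloring, let the \emph{type} of $k$ record $c_k$, the color of $k$, and, for each $l$, the set of colors of the items of scenario $l$ in $D_k$. There are at most $\tau=(\Delta+1)\nu2^{m\nu}$ types. Choose one representative of each type that occurs. Call $Y\cup B'$ a \emph{candidate} if $B'\subseteq V\setminus Z$ contains at most one element that is not a representative. There are at most $2^\tau(n+1)$ candidates for each $Y$ and each coloring.

Let $Y\cup B$ be tight, with $B\subseteq V\setminus Z$ and $|B|\le K$. Choose a coloring that is injective on $\bigcup_{k\in B}D_k$. The elements of $B$ then have distinct types. Let $B'$ arise by replacing elements of $B$ by elements of the same types. The value of $L$ does not change. In scenario $l$, the items newly covered by $B'$ carry the same set of colors as those newly covered by $B$, and the latter have distinct colors. Hence $h_l(Y\cup B')\ge h_l(Y\cup B)$ for all $l$, so $Y\cup B'$ is tight.

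Let $B^0$ be the set of representatives of the elements of $B$. For $k\in B$, let $B^k$ arise from $B^0$ by putting $k$ in place of its representative. Then $Y\cup B^0$ and all the sets $Y\cup B^k$ are tight candidates, and
\[
\one_B=\one_{B^0}+\sum_{k\in B}\bigl(\one_{B^k}-\one_{B^0}\bigr).
\]
By Theorem \ref{thm:local}, the tight candidates, taken over all $Y$ and all colorings, span the affine hull of the tight sets. We list them and compute their affine rank.
\end{proof}

If neither $|J|$ nor $\Delta$ is bounded, recognition is hard in this model too.

\begin{proposition}\label{prop:x3c}
For the functions \eqref{eq:sensor}, deciding whether \eqref{eq:sub} defines a facet is NP-complete, even when $m=1$, $|S|=1$, and all weights are $0$ or $1$.
\end{proposition}

\begin{proof}
Membership in NP is as in Corollary \ref{cor:np}. We reduce from exact cover by $3$-sets \citep{GJ}. Let $C_1,\dots,C_p$ be triples whose union is the ground set $W$, and put $J=W\times\{1,2\}$. Sensor $k\in[p]$ has weight one on $C_k\times\{1,2\}$, and a further sensor $s$ has weight one on $W\times\{1\}$. All other weights are zero.

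For $S=\{s\}$, inequality \eqref{eq:sub} is $\eta\le|W|+3\sum_{k\in[p]}x_k$. By Corollary \ref{cor:sub}, it defines a facet if and only if some $B\subseteq[p]$ satisfies
\[
2\,\Bigl|\bigcup_{k\in B}C_k\Bigr|=|W|+3|B| .
\]
The union has at most $|W|$ elements and at most $3|B|$ elements. So equality holds exactly when $B$ is an exact cover.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have replaced the sufficient facet conditions of \citet{HWK} by necessary and sufficient ones. For bounded integer data, they can be decided within a radius that depends only on $m$, $\Delta$ and $\delta$, and for fixed $m$ we have determined this radius and the query exponent up to constant factors. The same decomposition yields an exact lifting algorithm and a fixed-parameter test for sensor placement. The exponents are large, as Theorem \ref{thm:lower} shows they must be, and we have not tested the algorithms computationally. The upper and lower bounds on the radius differ by a factor $m^{O(m)}$, so the precise dependence on $m$ remains open.

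\end{document}
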